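# Optimal rates in stochastic bilinear games require large iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for unconstrained stochastic bilinear games whose gradient noise grows with the iterates. Suppose that the sampled payoff matrices have norm at most $L$, that a saddle point lies within distance $D$ of the initial point, and that the gradient noise at this saddle point has size $\sigma\le LD$. Known dimension-free methods stabilize their iterates and reach error $LD/\sqrt T$ after $T$ samples. We show that the optimal error against fixed comparators is
$$\sqrt{\sigma LD/T}+LD/T^{3/4},$$
and that a single-pass primal-dual method attains it. Stability is incompatible with this rate: every method whose output stays within distance $O(D)$ has error $\Omega(LD/\sqrt T)$, even when $\sigma=0$. For samples of bounded rank, we attain the same rate up to logarithms against data-dependent comparators, without knowing $D$ or $\sigma$. For unrestricted rank, we prove that this is impossible. As an application, we reduce the dependence on the size of the bias function in off-policy evaluation for average-reward MDPs.

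## 1 Introduction

We consider the problem of finding a saddle point of
$$f(x,y)=x^\top My+b^\top x-c^\top y,\qquad x\in\mathbb R^m,\ y\in\mathbb R^n,$$
from $T$ independent unbiased samples of $(M,b,c)$. Since the matrix is noisy, the noise seen by each player grows with the iterate of the other. Neu and Okolo (2024) showed how to control this feedback without projections, by regularizing both players toward the initial point. Their bound on the duality gap is quadratic in the initialization error, and their main open question is whether this dependence can be improved. We ask what the initialization error really costs, and whether stabilization achieves that cost.

To make this concrete, let $L$ bound the sampled matrices, let $D$ bound the distance to a saddle point, and let $\sigma\le LD$ be the noise level *at that saddle point*. For comparators within distance $D$ of the saddle point, the bound of Neu and Okolo is of order
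$$\frac{LD^2}{\sqrt T}.\tag{1}$$
In smooth convex minimization, noise far from the solution is much cheaper. There, tuned stochastic gradient descent has suboptimality of order
$$\frac{\sigma D}{\sqrt T}+\frac{LD^2}{T}\tag{2}$$
(see Garrigos and Gower, 2023). We prove that the optimal gap in bilinear games, against any fixed comparator, is the geometric mean of (1) and (2):
$$\frac{\sqrt{\sigma L}\,D^{3/2}}{\sqrt T}+\frac{LD^2}{T^{3/4}}.\tag{3}$$
The upper and lower bounds match up to absolute constants and involve no dimension or condition number. Thus, for a given noise level at the solution, the leading term scales as $D^{3/2}$. If the stochastic gradient is smallest in mean square at the solution, we make the leading term linear in $D$ without knowing $D$.

No stabilized method can achieve (3). When $\sigma=0$, an optimal method must sometimes return a point that is larger than the solution by a factor of order $T^{1/4}$. Our method does so, using step sizes as large as $T^{-1/4}$. Its iterates collect a large amount of noise, but this noise is spread thinly over many directions. To exploit this, we replace the usual potential, the *trace* of the second-moment matrix of the iterates, by its *Frobenius norm*.

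The regularization of Neu and Okolo was found independently by Jacobsen and Cutkosky (2023), and noise that grows with the iterates was studied further by Alacaoglu et al. (2025) and Alacaoglu and Kim (2026). Recent gradient-norm guarantees for monotone problems include Alacaoglu (2026) and Yoon and Loizou (2026). Bounds for games in terms of the noise at the solution are known under strong monotonicity or cocoercivity (Mishchenko et al., 2020; Loizou et al., 2021), or with a dependence on the smallest singular value of $M$ (Li et al., 2022). To our knowledge, no earlier bound for our setting improves on (1) without such assumptions or a dependence on the dimension.

Several of our ingredients have a history. Penalizing squared gradients is the idea behind augmented Lagrangians (Hestenes, 1969) and consensus optimization (Mescheder et al., 2017). Using one player's regularizer to pay for the other's noise is the idea of Neu and Okolo. Recursions for second-moment matrices are standard in least squares (Bach and Moulines, 2013; Défossez and Bach, 2015), and our inequality (5) is familiar from operator space theory (Pisier, 1996). Square-root savings of a related kind appear in regression with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022) and in the work of Kong and Valiant (2018).

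Small noise at the solution is natural in reinforcement learning, where a bias function can be much larger than its temporal-difference error. Tabular planning without knowledge of the bias span, which motivated Neu and Okolo, has since been solved optimally by Zurek and Chen (2025). We apply our results to off-policy evaluation with function approximation.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The latter is monotone for the order $\preceq$ on positive semidefinite matrices. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\log T$.

## 2 Preliminaries

We observe independent copies of a random triple $(\hat M,\hat b,\hat c)$ with mean $(M,b,c)$. Its components may be dependent. For $z=(x,y)$, put
$$F(z)=(My+b,\ c-M^\top x),$$
and define $\hat F$ in the same way from a sample. The initial point is the origin. We assume that there is a saddle point $z^*=(x^*,y^*)$, so that $F(z^*)=0$, with
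$$\|z^*\|\le D,\qquad \mathbb E\|\hat F(z^*)\|^2\le\sigma^2 .$$

The duality gap of an output $\bar z=(\bar x,\bar y)$ at a comparator $z=(x,y)$ is
$$G(z)=f(\bar x,y)-f(x,\bar y)=\langle F(\bar z),z^*-z\rangle .\tag{4}$$
It is linear in $z-z^*$, so we normalize this distance.

**Definition 2.1 (errors).** The errors against fixed and adaptive comparators are
$$\mathcal E_{\rm fix}=\sup_{\|z-z^*\|\le1}\big(\mathbb E\,G(z)^2\big)^{1/2},\qquad 
\mathcal E_{\rm ad}=\Big(\mathbb E\sup_{\|z-z^*\|\le1}G(z)^2\Big)^{1/2}=\big(\mathbb E\|F(\bar z)\|^2\big)^{1/2}.$$

The algorithm never knows the comparator. Both errors are root mean squares, so gaps of opposite signs do not cancel.

**Definition 2.2 (exogenous noise).** The noise is *exogenous* if $z^*$ minimizes $\mathbb E\|\hat F(z)\|^2$. Equivalently, $\mathbb E[\hat M^\top(\hat My^*+\hat b)]=0$ and $\mathbb E[\hat M(\hat M^\top x^*-\hat c)]=0$.

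This holds, for instance, if $\mathbb E[\hat F(z^*)\mid\hat M]=0$. We assume it only where stated, and we write $\sigma_4^4=\mathbb E\|\hat F(z^*)\|^4$. Our target rate is
$$\mathcal R=\frac{\sigma+\sqrt{\sigma LD}}{\sqrt T}+\frac{LD}{T^{3/4}}.$$
For $\sigma\le LD$, the quantity $D\mathcal R$ is of the order (3). In the same normalization, the theorem of Neu and Okolo gives $\mathbb E\|F(\bar z)\|\lesssim(LD+\sigma)/\sqrt T$.

## 3 Algorithm and main results

We first explain the Frobenius potential on plain descent-ascent. We then give the optimal method, its extension to adaptive comparators, and the lower bounds.

### 3.1 A larger step size for descent-ascent

In this subsection we only assume that
$$\mathbb E[\hat M^\top\hat M]\preceq L_1^2I,\qquad \mathbb E[\hat M\hat M^\top]\preceq L_2^2I,\qquad \|\mathbb E[\hat a\hat a^\top]\|_F\le L_0^2,$$
where $\hat a=(\hat b,\hat c)$. One may take $L_0^2=\mathbb E\|\hat a\|^2$. This is the noise model of Neu and Okolo, whose bound depends on $\max\{L_1,L_2\}$.

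**Theorem 3.1.** *Let $z_1=0$ and $z_{t+1}=z_t-\eta\hat F_t(z_t)$ with $\eta=1/\sqrt{L_1L_2T}$. Then $\bar z=\frac1T\sum_{t=1}^Tz_t$ satisfies*
$$\mathcal E_{\rm fix}\lesssim\frac{\sqrt{L_1L_2}\,D+L_0}{\sqrt T}.$$

*Proof.* For a random matrix $\Delta$ and fixed symmetric $U,X$, we have $\operatorname{tr}(U\Delta X\Delta^\top)=\langle U\Delta,\Delta X\rangle$. Cauchy–Schwarz therefore gives
$$\mathbb E\operatorname{tr}(U\Delta X\Delta^\top)\le\big\|\mathbb E[\Delta\Delta^\top]^{1/2}U\big\|_F\,\big\|\mathbb E[\Delta^\top\Delta]^{1/2}X\big\|_F.\tag{5}$$
In particular $\|\mathbb E[\hat MX\hat M^\top]\|_F\le L_1L_2\|X\|_F$, and likewise for $\hat M^\top$.

Let $X_t$ and $N_t$ be the second-moment matrices of $z_t-z^*$ and of $\zeta_t=\hat F_t(z_t)-F(z_t)$. Splitting $\hat F_t(z_t)$ into its two matrix terms and $\hat a$ yields
$$\|N_t\|_F\le3L_1L_2\|\mathbb E z_tz_t^\top\|_F+3L_0^2\le6L_1L_2(\|X_t\|_F+D^2)+3L_0^2.$$
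Write $F(z)=S(z-z^*)$. The matrix $S$ is skew-symmetric with $\|S\|^2\le L_1L_2$, so $\|I-\eta S\|^2\le1+1/T$. Since $X_{t+1}=(I-\eta S)X_t(I-\eta S)^\top+\eta^2N_t$,
$$\|X_{t+1}\|_F\le\Big(1+\frac7T\Big)\|X_t\|_F+\frac1T\Big(6D^2+\frac{3L_0^2}{L_1L_2}\Big).$$
Hence $L_1L_2\|X_t\|_F$ and $\|N_t\|_F$ remain $\lesssim L_1L_2D^2+L_0^2$ throughout the run. Finally,
$$F(\bar z)=-\frac{z_{T+1}}{\eta T}-\frac1T\sum_{t=1}^T\zeta_t .$$
The $\zeta_t$ are uncorrelated, and $u^\top Xu\le\|X\|_F$ for unit $u$. The claim follows from (4). ∎

For fixed comparators, the maximum of the two noise levels is thus replaced by their geometric mean. It is now enough to make *one* of them small.

### 3.2 Cross-damping and the optimal rate

From now on, assume that $\|\hat M\|\le L$ almost surely. By (4), we may solve $My+b=0$ and $M^\top x=c$ separately. We describe the first task. The second uses the same procedure and samples, with $(\hat M^\top,-\hat c)$ in place of $(\hat M,\hat b)$.

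The $y$-player faces $J$ auxiliary opponents $w_1,\dots,w_J\in\mathbb R^m$, and each player is penalized for the squared stochastic gradient that it causes on the other side. All variables start at zero. Round $t=1,\dots,T$ uses two independent samples:
$$\begin{aligned}
y_{t+1}&=y_t+\hat M_t^\top\sum_{j=1}^J\eta_jw_{t,j}-\beta\hat M_t^\top(\hat M_ty_t+\hat b_t),\\
w_{t+1,j}&=w_{t,j}-\eta_j(\hat M'_ty_{t+1}+\hat b'_t)-\alpha_j\hat M'_t\hat M_t'^{\top}w_{t,j}.
\end{aligned}\tag{6}$$
The output is $\bar y=\frac1T\sum_{t=1}^Ty_{t+1}$. Given $K$ with $2^{J-1}\le K\le T$, we set $\gamma=1/100$ and
$$\beta=\frac{\gamma K}{L^2T},\qquad\alpha_j=\frac{\gamma\,2^{j-1}}{L^2T},\qquad\eta_j=\frac{\sqrt\gamma}{J}(\alpha_j\beta)^{1/4}.$$
We call this method cross-damped descent-ascent, or $\texttt{CDDA}(K,J)$. One opponent suffices for our main theorem.

**Theorem 3.2.** *For every $K\in[1,T]$, the output of $\texttt{CDDA}(K,1)$ satisfies*
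$$\mathcal E_{\rm fix}\lesssim\frac{K^{-1/4}LD+K^{1/4}\sigma}{\sqrt T}.$$
*In particular, $\mathcal E_{\rm fix}\lesssim\mathcal R$ when $K$ is the point of $[1,T]$ closest to $(LD/\sigma)^2$. If the noise is exogenous, the choice $K=T$ gives*
$$\mathcal E_{\rm fix}\lesssim\frac{\sigma_4}{\sqrt T}+\frac{LD}{T^{3/4}}.$$

The proof is in Appendix A.1, and its idea is as follows. The two damping terms decrease the squared Frobenius potential by two squares, weighted by $\alpha_1$ and $\beta$. By (5), the coupling noise increases it by about $\eta_1^2$ times the product of the same two quantities. Damping therefore wins when $\eta_1^2\lesssim\sqrt{\alpha_1\beta}$, whereas the trace argument needs $\eta_1^2\lesssim\min\{\alpha_1,\beta\}$. We can thus take a large step while leaving $w$ almost undamped. Then $w_{T+1}/(\eta_1T)$ records the average gradient, and the large step makes it small in each fixed direction.

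### 3.3 Adaptive comparators and unknown scale

For each power of two $K\le T$, run $\texttt{CDDA}(K,1+\log_2K)$ on the same $2T$ samples. Draw $T$ more samples, put $g_i(y)=\hat M_iy+\hat b_i$, and return the candidate that minimizes
$$\operatorname{sc}(y)=\Big\|\frac1T\sum_{i=1}^Tg_i(y)\Big\|+\frac1T\Big(\sum_{i=1}^T\|g_i(y)\|^2\Big)^{1/2}+\frac{L\|y\|}T .$$
This method needs only $L$ and $T$. It makes one pass, with $O(\log^2T)$ matrix-vector products per sample.

**Theorem 3.3.** *Let $T\ge2$, and suppose that $\mathbb E\|\hat M\|_F^2\le dL^2$ for some $d\ge1$. Then*
$$\mathcal E_{\rm ad}\lesssim(\log T)^{9/4}\,\min\Big\{d^{1/4}\,\mathcal R,\ \frac{LD+\sigma}{\sqrt T}\Big\}.$$

The proof is in Appendix A.2. The assumption holds whenever each sample has rank at most $d$, and it places no restriction on the rank of $M$. Temporal-difference learning and instrumental-variable regression have $d=1$.

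### 3.4 Lower bounds

Let $\mathcal P(L,D,\sigma)$ be the class of finite-dimensional instances from Section 2 with $\|\hat M\|\le L$. The next result allows any randomized estimator that sees $T$ complete samples and knows $L$, $D$ and $\sigma$.

**Theorem 3.4.** *The following hold for every estimator.*

*(a) If $0\le\sigma\le LD$, there is an instance in $\mathcal P(L,D,\sigma)$ with $m=1$ on which $|M\bar y+b|\gtrsim\mathcal R$ with probability at least $1/10$.*

*(b) Let $\lambda\ge1$. Suppose that $\mathbb P(\|\bar y\|\le\lambda D)\ge1/2$ on every instance in $\mathcal P(L,D,0)$ with $m=1$. Then on one such instance, $|M\bar y+b|\ge LD/(32\lambda\sqrt T)$ with probability at least $1/10$.*

*(c) There is an instance in $\mathcal P(L,D,0)$ on which $\|M\bar y+b\|\ge LD/(6\sqrt T)$ with probability at least $1/4$.*

The proof is in Appendix A.3. When $m=1$, the samples have rank at most one and $|M\bar y+b|=|G(z^*+(1,0))|$. Part (a) therefore shows that Theorem 3.2 is optimal, and that Theorem 3.3 is optimal up to logarithms for bounded $d$.

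Part (b) is the price of stability. It applies with constant $\lambda$ to methods that project onto a ball of radius $O(D)$. It also applies to the method of Neu and Okolo: when $\sigma=0$, each of its steps multiplies the squared distance to $z^*$ by at most $1+O(1/T)$ and then averages with the initial point. By Lemma A.5 with $K\asymp\lambda^4$, the tradeoff in (b) is attained up to constants in $\lambda$ and logarithms in the error, for all $\lambda\le T^{1/4}$.

Part (c) shows that Theorem 3.3 must depend on the rank. For unrestricted rank and $\sigma=0$, the optimal exponent is $3/4$ for fixed comparators and $1/2$ for adaptive ones.

## 4 Application to average-reward Markov decision processes

We wish to estimate the gain $\rho^\pi$ of a policy $\pi$ from independent transitions $(s,a,r,s')$. The pair $(s,a)$ has law $\nu$, the reward $r\in[0,1]$ has conditional mean $\bar r(s,a)$, and $s'\sim P(\cdot|s,a)$. Let $\mu$ be a stationary state-action distribution of $\pi$, with $\rho^\pi=\mathbb E_\mu\bar r$. We write $q(s,\pi)$ for the average of $q(s,a)$ over $a\sim\pi(\cdot|s)$.

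We are given feature maps $\varphi$ and $\psi$ of any dimension, with $\|\varphi\|\le1$, and we make two realizability assumptions:

- The Poisson equation $q(s,a)=\bar r(s,a)-\rho^\pi+\mathbb E[q(s',\pi)\mid s,a]$ has a solution $q=\varphi^\top\theta^*$ with $\|\theta^*\|\le B$, where $B\ge1$.
- The density ratio satisfies $d\mu/d\nu=\psi^\top u$ with $\|u\|\le W$.

We apply our methods to the unknown $y=(\theta,\rho)$, with
$$\hat M=\psi(s,a)\begin{pmatrix}\varphi(s',\pi)-\varphi(s,a)\\-1\end{pmatrix}^{\!\top},\qquad\hat b=r\,\psi(s,a),\qquad \hat c=0,$$
and report the last coordinate $\bar\rho$ of the output. Let $\delta=r-\rho^\pi+q(s',\pi)-q(s,a)$ be the temporal-difference error. Put $\sigma^2=\mathbb E_\nu\delta^2$ and $\mathrm{err}^2=\mathbb E(\bar\rho-\rho^\pi)^2$.

**Theorem 4.1.** *The following guarantees require no knowledge of $B$, $W$ or $\sigma$.*

*(a) If $\|\psi\|\le1$, the method of Theorem 3.3 gives*
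$$\mathrm{err}=\widetilde O\Big(W\,\frac{\sigma+\sqrt{\sigma B}}{\sqrt T}+\frac{WB}{T^{3/4}}\Big).$$
*Moreover, $\sigma^2\le5CB$ whenever $\nu\le C\mu$.*

*(b) If $\|\psi\|\le1$ and transitions are deterministic, $\texttt{CDDA}(T,1)$ gives $\mathrm{err}\lesssim W/\sqrt T+WB/T^{3/4}$.*

*(c) Suppose there are $N$ state-action pairs and $\nu>0$ is known. With $\psi(s,a)=e_{(s,a)}/\sqrt{\nu(s,a)}$, the second assumption always holds with $W^2=\sum\mu^2/\nu$, and the method of Theorem 3.1 gives $\mathrm{err}\lesssim WBN^{1/4}/\sqrt T$.*

The proof is in Appendix B. For bounded features, the bound of Neu and Okolo leads to $W^2B^2/\varepsilon^2$ samples for accuracy $\varepsilon\le1$. Part (a) reduces this to $\widetilde O(W^2B^{3/2}/\varepsilon^2)$ for constant $C$, and part (b) reduces it to $O(W^2/\varepsilon^2+(WB/\varepsilon)^{4/3})$. In part (c), the sample size scales with $\sqrt N$. We assume neither Bellman completeness nor invertibility of $M$. For related estimators and guarantees under other assumptions, see Uehara et al. (2020), Zhang et al. (2021) and Amortila et al. (2026).

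## 5 Discussion

Analyses of stochastic saddle-point methods usually begin by showing that the iterates stay near the solution. In bilinear games, insisting on this property loses a polynomial factor. What the duality gap needs is that the error be small in each fixed direction.

Two restrictions in Theorem 3.2 cannot simply be removed.

- **The almost-sure bound on $\hat M$.** Let the scalar $\hat M$ equal $L\sqrt{2T}$ with probability $1/(2T)$ and zero otherwise, and let $\hat b=\pm D\hat M$. Then $\mathbb E\hat M^2=L^2$ and $\sigma=0$. All samples vanish with probability at least $1/2$, which forces error $\Omega(LD/\sqrt T)$.
- **Bilinearity.** Subtract the smooth term $\frac L2(\|y\|-D)_+^2$ from the instances in Theorem 3.4(b). An output with $\|\bar y\|>2D$ now has $G(z^*)\ge LD^2/2$, and the lower bound applies to smaller outputs. Hence (1) is optimal for general smooth convex-concave games, even when $\sigma=0$.

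Some questions remain. We have not determined the optimal adaptive error for intermediate ranks, or whether the logarithms in Theorem 3.3 are needed. For high-rank samples with noise that is not exogenous, our optimal tuning uses the ratio $LD/\sigma$. Finally, our analysis relies on linear updates, so it does not cover the simplex constraint that arises in policy optimization.

## A Proofs of the results in Section 3

### A.1 Proof of Theorem 3.2

By symmetry and (4), it suffices to bound $g=M\bar y+b$. Dividing the samples by $L$, we assume $L=1$. We allow general $J$ for later use. Define
$$\xi=\hat My^*+\hat b,\quad h=\mathbb E[\hat M^\top\xi],\quad\Sigma_y=\mathbb E[\hat M^\top\hat M],\quad\Sigma_x=\mathbb E[\hat M\hat M^\top],\quad\bar\eta^2=\sum_j\eta_j^2 .$$
Let $\hat{\mathsf B}$ stack the blocks $\eta_j\hat M$ vertically, and let $\hat{\mathsf A}$ be block diagonal with blocks $\alpha_j\hat M\hat M^\top$. Denote their means by $\mathsf B$ and $\mathsf A$. The tuning gives
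$$\alpha_j\le\beta\le\gamma,\qquad\bar\eta^2\le\gamma\beta,\qquad\mathbb E[\hat{\mathsf A}^2]\preceq\gamma\mathsf A,\qquad \mathsf B^\top\mathsf B\preceq\mathbb E[\hat{\mathsf B}^\top\hat{\mathsf B}]\preceq\gamma\beta\Sigma_y .\tag{7}$$

In the *general case*, put $R^2=D^2+K\sigma^2$. In the *exogenous case*, meaning $h=0$, $J=1$ and $K=T$, take $\sigma=\sigma_4$ and put $R^2=D^2+\sqrt T\sigma_4^2$. In both cases $T\bar\eta^2\sigma^2\le R^2$.

With $e_t=y_t-y^*$, the updates (6) read
$$e_{t+1}=(I-\beta\Sigma_y)e_t+\mathsf B^\top w_t-\beta h+\zeta_t,\qquad w_{t+1}=(I-\mathsf A)w_t-\mathsf Be_{t+1}+\zeta_t' .\tag{8}$$
Here $\zeta_t$ and $\zeta'_t$ are the vectors
$$-\beta\hat M_t^\top\hat M_te_t+\hat{\mathsf B}_t^\top w_t-\beta\hat M_t^\top\xi_t
\quad\text{and}\quad
-\hat{\mathsf A}'_tw_t-\hat{\mathsf B}'_te_{t+1}-(\eta_j\xi_t')_{j\le J},\tag{9}$$
each centered conditionally on all earlier samples. For $\theta_t=(e_t,w_t)$, we obtain
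$$\theta_{t+1}=\Phi\theta_t+H(\zeta_t-\beta h)+(0,\zeta_t'),\qquad H=\begin{pmatrix}I\\-\mathsf B\end{pmatrix},$$
where $\Phi$ is the linear map given by (8) without $h$ and the noise.

Let $\bar\theta_t$, $V_t$ and $X_t=V_t+\bar\theta_t\bar\theta_t^\top$ be the mean, covariance and second moment of $\theta_t$. The superscripts $yy$, $ww$ and $jj$ denote the diagonal blocks of $e$, $w$ and $w_j$. Put
$$Q=\operatorname{diag}\big(\beta\Sigma_y,\ \mathsf A+\tfrac12\mathsf B\mathsf B^\top\big),\qquad a_t=\|Q^{1/2}X_t\|_F .$$
Then $\|Q\|\le1/2$, $\|H\|^2\le2$, and
$$\sqrt\beta\|\Sigma_y^{1/2}X_t^{yy}\|_F\le a_t,\qquad\sqrt{\alpha_j}\|\Sigma_x^{1/2}X_t^{jj}\|_F\le\|\mathsf A^{1/2}X_t^{ww}\|_F\le a_t .\tag{10}$$

**Lemma A.1.** *We have $\Phi^\top\Phi\preceq I-Q$ and $\beta H\Sigma_yH^\top\preceq2Q$.*

*Proof.* Let $\tilde e=(I-\beta\Sigma_y)e$. Expanding both components of $\Phi(e,w)$ gives
$$\|\Phi(e,w)\|^2=\|\tilde e\|^2+\|w\|^2-2w^\top\mathsf Aw-\|\mathsf B^\top w\|^2+\|\mathsf Aw+\mathsf B\tilde e+\mathsf B\mathsf B^\top w\|^2.$$
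By (7), the last term is at most $3\gamma w^\top\mathsf Aw+3\gamma\beta e^\top\Sigma_ye+3\gamma^2\|\mathsf B^\top w\|^2$. Also $\|\tilde e\|^2\le\|e\|^2-(2-\gamma)\beta e^\top\Sigma_ye$. This proves the first claim. The second follows from
$$\beta\|\Sigma_y^{1/2}(e-\mathsf B^\top w)\|^2\le2\beta e^\top\Sigma_ye+2\beta\|\mathsf B^\top w\|^2.\qquad∎$$

**Lemma A.2.** *Let $U,U'\succeq0$ be fixed, and put $u=\sqrt\beta\|\Sigma_y^{1/2}U\|_F$ and $u'=\|\mathsf A^{1/2}U'\|_F$. Then*
$$\begin{aligned}
\mathbb E[\zeta_t^\top U\zeta_t]&\le6\gamma ua_t+3\min\{\beta^2\sigma^2\|U\|_F,\ \beta^{3/2}\sigma_4^2u\},\\
\mathbb E[\zeta_t'^{\top}U'\zeta'_t]&\le3\gamma u'(a_t+a_{t+1})+3\bar\eta^2\sigma^2\|U'\|_F .
\end{aligned}$$

*Proof.* Conditional centering decreases these quadratic forms. It therefore suffices to bound the three summands in (9) separately, at the cost of a factor of three.

Consider $\zeta_t$. Since $\mathbb E[(\hat M^\top\hat M)^2]\preceq\Sigma_y$, inequalities (5) and (10) bound the contribution of the first summand by $\beta ua_t\le\gamma ua_t$. They bound that of $\eta_j\hat M_t^\top w_{t,j}$ by
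$$\frac{\eta_j^2}{\sqrt{\alpha_j\beta}}\,ua_t=\frac{\gamma}{J^2}\,ua_t .$$
By Minkowski's inequality, the sum over $j$ contributes at most $\gamma ua_t$. The third summand contributes at most $\beta^2\mathbb E[\|\xi\|^2\|\hat MU\|_F]$. Using either $\|\hat M\|\le1$ or Cauchy–Schwarz gives the two entries of the minimum.

For $\zeta'_t$, inequalities (5), (7) and (10) bound the contribution of the first summand by $\gamma u'a_t$. Each of the $J$ blocks of the second contributes at most $\gamma J^{-2}u'a_{t+1}$, because $\hat M_t'$ is independent of $e_{t+1}$. Their sum thus contributes at most $\gamma u'a_{t+1}$. The third summand contributes at most $\bar\eta^2\sigma^2\|U'\|_F$. ∎

**Lemma A.3.** *With $t$ ranging over $1,\dots,T+1$,*
$$\max_t\|\bar\theta_t\|^2+\sum_t\|Q^{1/2}\bar\theta_t\|^2\lesssim R^2,\qquad\max_t\|X_t\|_F+\Big(\sum_ta_t^2\Big)^{1/2}\lesssim R^2.$$

*Proof.* We use the inequality $\|p+q\|^2\le\|p\|^2+2\langle p+q,q\rangle$, first for vectors and then for matrices.

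The mean satisfies $\bar\theta_{t+1}=\Phi\bar\theta_t-\beta Hh$, and $|\langle h,v\rangle|\le\sigma\|\Sigma_y^{1/2}v\|$ for all $v$. By Lemma A.1,
$$\|\bar\theta_{t+1}\|^2\le\|\bar\theta_t\|^2-\|Q^{1/2}\bar\theta_t\|^2+\tfrac12\|Q^{1/2}\bar\theta_{t+1}\|^2+4\beta\sigma^2 .$$
The last two terms are absent if $h=0$. Summing and using $\|Q\|\le1/2$ proves the first claim.

The covariance satisfies $V_1=0$ and
$$V_{t+1}=\Phi V_t\Phi^\top+N_t,\qquad N_t=H\,\mathbb E[\zeta_t\zeta_t^\top]H^\top+\operatorname{diag}\big(0,\mathbb E[\zeta_t'\zeta_t'^{\top}]\big).\tag{11}$$
Put $v_t=\|Q^{1/2}V_t\|_F$. Lemma A.1 gives $\|\Phi V_t\Phi^\top\|_F^2\le\|\Phi V_t\|_F^2\le\|V_t\|_F^2-v_t^2$, so
$$\|V_{t+1}\|_F^2\le\|V_t\|_F^2-v_t^2+2\langle V_{t+1},N_t\rangle .$$
Let $\Lambda=\sum_{t=1}^T\langle V_{t+1},N_t\rangle$, which is a finite sum of nonnegative terms. Telescoping gives $\max_t\|V_t\|_F^2\le2\Lambda$ and $\sum_tv_t^2\le2\Lambda$. Since $a_t\le v_t+\|Q^{1/2}\bar\theta_t\|\|\bar\theta_t\|$, the first claim yields
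$$\Big(\sum_ta_t^2\Big)^{1/2}\le\sqrt{2\Lambda}+O(R^2).$$

Now apply Lemma A.2 with $U=H^\top V_{t+1}H$ and $U'=V_{t+1}^{ww}$. Here $u\le2v_{t+1}$ by Lemma A.1, and $u'\le v_{t+1}$. Hence
$$\langle V_{t+1},N_t\rangle\le\gamma v_{t+1}(15a_t+3a_{t+1})+p\|V_{t+1}\|_F+q\,v_{t+1}.$$
In the general case we take $(p,q)=(6\beta^2\sigma^2+3\bar\eta^2\sigma^2,\,0)$. In the exogenous case we take $(p,q)=(3\bar\eta^2\sigma^2,\,6\beta^{3/2}\sigma_4^2)$. Either way, $pT+q\sqrt T\lesssim R^2$. Summing and using Cauchy–Schwarz gives
$$\Lambda\le36\gamma\Lambda+O(R^2)\sqrt\Lambda .$$
Since $36\gamma<1$, we get $\Lambda\lesssim R^4$, which proves the second claim. ∎

**Lemma A.4.** *Let $j\le J$. Suppose the range of $U\succeq0$ lies in the span of the eigenvectors of $\Sigma_x$ with eigenvalue at most $2^{1-j}$. Then*
$$\mathbb E[g^\top Ug]\lesssim\frac{J^2R^2\|U\|_F}{T\sqrt{2^jK}} .$$

*Proof.* Put $C_j=\alpha_jT\Sigma_x$, which is a contraction on this span. Summing the $j$th block of the second equation in (8) gives
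$$\eta_jT\,g=-w_{T+1,j}-\frac1T\sum_{t=1}^TC_jw_{t,j}+\sum_{t=1}^T\zeta'_{t,j}.\tag{12}$$
We bound the expected quadratic form of each term. For the first, it is at most $\|U\|_F\|X_{T+1}\|_F$. For the second, Jensen's inequality and (10) give the bound
$$\frac1T\sum_t\|C_j^{1/2}UC_j\|_F\|C_j^{1/2}X_t^{jj}\|_F\le\frac{\|U\|_F}{\sqrt T}\sum_ta_t .$$
The third term is a sum of uncorrelated vectors. Apply Lemma A.2 with $U'$ equal to $U$ in block $j$ and zero elsewhere, so that $u'\le\|U\|_F/\sqrt T$.

By Lemma A.3 and $T\bar\eta^2\sigma^2\le R^2$, all three contributions are $\lesssim R^2\|U\|_F$. It remains to divide by $(\eta_jT)^2=\gamma^2J^{-2}T\sqrt{2^{j-1}K}$. ∎

To prove Theorem 3.2, take $J=j=1$. The range condition is automatic because $\Sigma_x\preceq I$. For a unit vector $v$, the choice $U=vv^\top$ gives
$$\mathbb E\langle v,g\rangle^2\lesssim\frac{R^2}{T\sqrt K}.$$
The two values of $R$ give the two bounds of the theorem. ∎

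### A.2 Proof of Theorem 3.3

We keep the notation above, with $R^2=D^2+K\sigma^2$ and $K=2^{J-1}$. Note that $\operatorname{tr}\Sigma_x\le d$. Let $\kappa=\sqrt{Kd}$ if $K>1$ and $\kappa=1$ if $K=1$, and put $\varepsilon_K^2=\kappa R^2/(KT)$.

**Lemma A.5.** *The output of $\texttt{CDDA}(K,J)$ satisfies*
$$\mathbb E\|\bar y-y^*\|^2\lesssim\kappa R^2,\qquad\mathbb E\|\Sigma_y^{1/2}(\bar y-y^*)\|^2\lesssim T\varepsilon_K^2,\qquad\mathbb E\|g\|^2\lesssim J^{5/2}\varepsilon_K^2 .$$

*Proof.* Put $q_t=\operatorname{tr}(QX_t)$, $\chi_t=\mathbb E\|\hat{\mathsf B}_t^\top w_t\|^2$ and $\Lambda'=\sum_{t=1}^T\operatorname{tr}N_t$. Taking traces in (11), and using Lemmas A.1 and A.3, gives
$$\max_t\operatorname{tr}X_t\le\Lambda'+O(R^2),\qquad\sum_{t=1}^{T+1}q_t\le\Lambda'+O(R^2).$$
From (7) and (9),
$$\mathbb E\|\zeta_t\|^2\le3(\gamma q_t+\chi_t+\beta^2\sigma^2),\qquad\mathbb E\|\zeta_t'\|^2\le3(\gamma q_t+\gamma q_{t+1}+\bar\eta^2\sigma^2).$$
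Thus $\Lambda'\le12\gamma\Lambda'+6\sum_t\chi_t+O(R^2)$.

If $K=1$, then $\eta_1^2=\gamma\alpha_1$ and $\chi_t\le\gamma q_t$. For $K>1$, note that
$$\operatorname{tr}(\Sigma_xX_t^{jj})\le\|\Sigma_x^{1/2}\|_F\|\Sigma_x^{1/2}X_t^{jj}\|_F\le\sqrt{d/\alpha_j}\,a_t .$$
Minkowski's inequality then gives $\chi_t\le\gamma\sqrt{\beta d}\,a_t$, so $\sum_t\chi_t\lesssim\sqrt{Kd}\,R^2$ by Lemma A.3. In both cases $\Lambda'\lesssim\kappa R^2$. Jensen's inequality now proves the first two claims.

For $j<J$, let $\Pi_j$ project onto the eigenspaces of $\Sigma_x$ with eigenvalues in $(2^{-j},2^{1-j}]$. Then $\|\Pi_j\|_F^2\le2^j\operatorname{tr}(\Sigma_x\Pi_j)$. By Lemma A.4 and Cauchy–Schwarz,
$$\sum_{j<J}\mathbb E\|\Pi_jg\|^2\lesssim\frac{J^2R^2\sqrt{(J-1)d}}{T\sqrt K}\le J^{5/2}\varepsilon_K^2 .$$
Let $\Pi_J$ project onto the remaining eigenspaces, and apply it to (12) with $j=J$. Since $\|\Pi_JC_Jw\|^2\le w^\top C_Jw$, the three terms have mean squares at most $\operatorname{tr}X_{T+1}$, $\sum_tq_t$ and $\Lambda'$, respectively. Hence
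$$\mathbb E\|\Pi_Jg\|^2\lesssim\frac{\kappa R^2}{(\eta_JT)^2}\lesssim J^2\varepsilon_K^2.\qquad∎$$

It remains to analyze the selection step. Let $K_0$ minimize $\varepsilon_K$ over the grid, let $y_0$ be the corresponding candidate, and let $\hat y$ be the selected one. By definition,
$$\varepsilon_{K_0}\lesssim\min\{d^{1/4}\mathcal R,\ (D+\sigma)/\sqrt T\}.$$
The validation samples are independent of $y_0$, so Lemma A.5 gives
$$\mathbb E\operatorname{sc}(y_0)^2\lesssim\mathbb E\|My_0+b\|^2+\frac{\sigma^2+\mathbb E\|\Sigma_y^{1/2}(y_0-y^*)\|^2}T+\frac{\mathbb E\|y_0\|^2}{T^2}\lesssim(\log T)^{5/2}\varepsilon_{K_0}^2 .$$

Condition on the candidates. For each candidate $y$, let $v$ be a unit vector with $\langle v,M(y-y_0)\rangle=\|M(y-y_0)\|$. Apply Lemma C.1 to the variables $\langle v,g_i(y)-g_i(y_0)\rangle$, which are bounded in absolute value by $\|y-y_0\|$. A union bound shows that, outside an event $E$ of conditional probability at most $T^{-2}$, all candidates satisfy
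$$\|M(y-y_0)\|\lesssim(\operatorname{sc}(y)+\operatorname{sc}(y_0))\log T .$$
Outside $E$, we thus have $\|M(\hat y-y_0)\|\lesssim\operatorname{sc}(y_0)\log T$.

To handle $E$, let $s^2$ be the conditional expectation of $\operatorname{sc}(y_0)^2$, and let $E_y$ be the failure event for the candidate $y$. We keep track of the dependence between $E_y$ and the score as follows. If $\hat y=y$, then
$$\|y-y_0\|\le2T\operatorname{sc}(y_0).$$
Write $\Delta_y=\|M(y-y_0)\|$ and $Z_i=\langle v,\hat M_i(y-y_0)\rangle$, so that $\mathbb EZ_i=\Delta_y$. For $\ell\ge1$, Lemma C.1 at confidence $e^{-\ell}$ shows that the event
$$\Delta_y>C\ell\,\Big(\Big|\frac1T\sum_iZ_i\Big|+\frac1T\Big(\sum_iZ_i^2\Big)^{1/2}+\frac{\|y-y_0\|}T\Big)$$
has conditional probability at most $e^{-\ell}$, for an absolute constant $C$. On $\{\hat y=y\}$, the expression in parentheses is at most $2\operatorname{sc}(y_0)$. Taking $\ell=3\log T$, we get
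$$\mathbb E\big[\Delta_y^2\,\mathbb I\{\hat y=y\}\big]\le(2C\ell)^2\,\mathbb E\big[\operatorname{sc}(y_0)^2\,\mathbb I\{\hat y=y\}\big]+T^{-3}\,\mathbb E\Delta_y^2 ,\tag{13}$$
where the expectations are now unconditional.

If $d\le T^2$, then $\varepsilon_K^2\le\sqrt{dT}\,\varepsilon_{K_0}^2\le T^{3/2}\varepsilon_{K_0}^2$ for every $K$. Summing (13) over the at most $T$ candidates and using Lemma A.5 gives
$$\mathbb E\|M\hat y+b\|^2\lesssim(\log T)^{9/2}\varepsilon_{K_0}^2 .\tag{14}$$

If $d>T^2$, then $K_0=1$, and we bound the contribution of $E$ directly. Put $\tau=\|y_0-y^*\|$ and $\Xi=\frac1T\sum_i\|\xi_i\|$, where the $\xi_i$ belong to the validation samples. Then $\operatorname{sc}(y_0)\lesssim\tau+D+\Xi$, so
$$\|M(\hat y-y_0)\|\lesssim T(\tau+D+\Xi).$$
Choose the constants so that $E$ has conditional probability at most $T^{-3}$, *even after conditioning on any one validation sample*. This is possible by applying Lemma C.1 to the other $T-1$ samples, since one sample changes the empirical mean by $O(\|y-y_0\|/T)$. For $T=2$, the trivial bound $\Delta_y\le\|y-y_0\|$ lets us take $E$ empty. It follows that
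$$\mathbb E[\Xi^2\mathbb I_E]\le\frac1T\sum_i\mathbb E[\|\xi_i\|^2\mathbb I_E]\le\frac{\sigma^2}{T^3}.$$
Lemma A.5 gives $\mathbb E\tau^2\lesssim D^2+\sigma^2$. The contribution of $E$ is therefore $\lesssim(D^2+\sigma^2)/T=\varepsilon_1^2$, and (14) holds in this case too. The same argument for $\bar x$ completes the proof. ∎

### A.3 Proof of Theorem 3.4

By scaling, assume $L=D=1$. All instances have $\hat c=0$ and $x^*=0$. We bound the probability of error under a prior, and we may condition on the estimator's random seed. The first two constructions hide the norm of a weak signal, as in classical detection bounds (Ingster and Suslina, 2003). The third uses a hidden rotation, a device going back to Nemirovski and Yudin (1983).

**Part (a), the term $T^{-3/4}$.** Let $n=101T$, $N=100T$, $s^2=1/(16n)$ and $0<a\le\tau\le1/2$. Draw $u$ uniformly from the unit sphere of $\mathbb R^n$, and set
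$$\hat M=(\tau u+g)^\top,\qquad\hat b=-a,\qquad g\sim\mathcal N\big(0,s^2(I-uu^\top)\big),$$
with $g$ conditioned on $\|g\|\le1/2$. Then $M=\tau u^\top$, and $y^*=(a/\tau)u$ solves every sampled equation. The instance thus belongs to $\mathcal P(1,1,0)$. By Lemma C.2, removing the conditioning changes probabilities by at most $Te^{-n/2}<0.001$, so we analyze the unconditioned model.

After an orthogonal change of the sample index, the data consist of $\sqrt T\tau u+g_1$ and $g_2,\dots,g_T$. Let $\mathcal W$ be the orthogonal complement of $g_2,\dots,g_T$. It has dimension $N+1$ and contains $u$. Let $Z$ be the projection of $\sqrt T\tau u+g_1$ onto $\mathcal W$. The rest of the data has a law that does not depend on $\tau$. Given the rest, the pair $(u,Z)$ is invariant under orthogonal maps of $\mathcal W$, and
$$\langle u,Z\rangle=\sqrt T\tau,\qquad\|Z\|^2=T\tau^2+s^2\chi_N^2 .$$
This has two consequences.

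1. The law of the data depends on $\tau$ only through the law of $\|Z\|$.
2. Given the data, $M\bar y$ is symmetric about $\tau^2\Gamma$, where $\Gamma=\sqrt T\langle Z,\bar y\rangle/\|Z\|^2$ is a function of the data.

Take $a=T^{-3/4}/30$ and $\tau\in\{a,2a\}$. Shifting a unimodal density changes it in total variation by at most the shift times its maximum. By Lemma C.3, the two data laws are therefore at distance at most
$$\frac{3a^2T}{s^2\sqrt{2N}}<\frac12 .$$
If $\Gamma\le1/(2a)$, then under $\tau=a$ we have $M\bar y\le a/2$ with conditional probability at least $1/2$. Otherwise, under $\tau=2a$ we have $M\bar y\ge2a$ with conditional probability at least $1/2$. The two probabilities of $\{|M\bar y+b|\ge a/2\}$ thus sum to at least $1/4$. After restoring the conditioning, one of them still exceeds $1/10$.

**Part (b).** Use the same construction with $\tau=a=1/(16\lambda\sqrt T)$. By Lemma C.2, $\|Z\|\ge1/8$ except with probability $0.002$. If also $\|\bar y\|\le\lambda$, then $a^2\Gamma\le8a^2\sqrt T\lambda=a/2$. By the second consequence above, the error is at least $a/2$ with probability at least
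$$\tfrac12\big(\tfrac12-0.003\big)-0.001>\tfrac1{10}.$$

**Part (a), the term $\sqrt{\sigma/T}$.** Let $0<\sigma\le1$ and $n=\lceil\sigma^{-2}\rceil$. Set $\hat M=\epsilon^\top/\sqrt n$ and $\hat b=-a$, where the $\epsilon_i$ are independent signs with means $\vartheta_i$. If $\|M\|\ge a$, then $y^*=aM^\top/\|M\|^2$ has norm at most one and noise variance at most $1/n$. The instance then belongs to $\mathcal P(1,1,\sigma)$.

Under the prior with parameter $k$, let the variables $(1+\vartheta_i)/2$ be independent and $\mathrm{Beta}(k,k)$. Take
$$k_1=2T\sqrt n,\qquad k_2=4k_1+\tfrac32T,\qquad a=\frac1{150\sqrt{2k_2+1}}\gtrsim\sqrt{\sigma/T}.$$
If $\|M\|<a$, at least half of the coordinates satisfy $|\vartheta_i|<\sqrt2a$. Since $\operatorname{Var}\vartheta_i=1/(2k+1)$, Markov's inequality and Lemma C.3 bound this probability by $4\sqrt2a\sqrt{2k+1}<0.04$ under either prior.

The odd moments of $\vartheta_i$ vanish, and $\mathbb E\vartheta_i^{2j}\le(2j-1)!!\,(2k)^{-j}$. Let $\vartheta_1'$ be an independent copy of $\vartheta_1$. Comparing with Gaussian moments, the $\chi^2$-divergence of the data law from that of fair signs satisfies
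$$1+\chi^2=\big(\mathbb E(1+\vartheta_1\vartheta_1')^T\big)^n\le\big(\mathbb E\,e^{T\vartheta_1\vartheta_1'}\big)^n\le\Big(1-\frac{T^2}{4k^2}\Big)^{-n/2}<1.04 .$$
The two data laws are thus within total variation distance $0.2$.

The posterior mean of $\vartheta_i$ is $\sum_t\epsilon_{t,i}/(2k+T)$. Hence, if $\Gamma$ is the posterior mean of $M\bar y$ under $k_2$, its posterior mean under $k_1$ is $4\Gamma$. Both posteriors are log-concave. By Lemma C.3, the error is at least $a/2$ with conditional probability at least $1/e$, under $k_2$ if $\Gamma\le a/2$ and under $k_1$ otherwise.

For one of the two priors, the instance is therefore admissible and the error is at least $a/2$ with probability at least $0.8/(2e)-0.04>1/10$. Taking the harder of the two constructions proves (a).

**Part (c).** Let $q=4T^2$, $k=\lceil\log_2q\rceil$ and $a=1/(4\sqrt T)$. Index rows and columns by the words of length at most $k$ over an alphabet of size $q$. Each sample draws two independent uniform letters $I,I'$ and an independent fair sign $\epsilon$, and sets
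$$(\hat My)_\omega=\begin{cases}a\,y_\omega+\tfrac12\epsilon\,y_{\omega I},&|\omega|<k,\\[2pt] \tfrac12\,\mathbb I\{\omega_1=I'\}\,y_\omega,&|\omega|=k,\end{cases}\qquad\hat b=-a\,e_\emptyset .$$
Then $\|\hat M\|\le1$, and $y^*=e_\emptyset$ solves every sampled system. The mean $M$ is diagonal, with entry $1/(2q)$ at words of length $k$ and entry $a$ elsewhere.

With probability at least $1/2$, all $2T$ sampled letters are distinct. On this event, define
$$v_{I_{t_1}\cdots I_{t_j}}=\prod_{i=1}^j(-2a\epsilon_{t_i})\qquad(0\le j\le k),$$
and set $v_\omega=0$ for all other words. Then $v_\emptyset=1$ and $\hat M_tv=0$ for every $t$. The words of length $j$ contribute $(4a^2T)^j=4^{-j}$ to $\|v\|^2$, so
$$\|M^{-1}v\|^2\le\tfrac43a^{-2}+4q^24^{-k}\le36T .$$

Give the estimator the matrices $\hat M_tO^\top$, where $O$ is a uniformly random orthogonal matrix. Its residual satisfies
$$\|M(O^\top\bar y-e_\emptyset)\|\ge\frac{|\langle v,O^\top\bar y\rangle-1|}{6\sqrt T}.$$
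Condition on the unrotated samples. Multiplying $O$ on the right by the reflection that negates $v$ preserves both its law and the observed data, but changes the sign of $\langle v,O^\top\bar y\rangle$. This inner product is therefore nonpositive with conditional probability at least $1/2$, which proves (c). ∎

## B Analysis of the average-reward setting

*Proof of Theorem 4.1.* Let $y^*=(\theta^*,\rho^\pi)$ and $x^*=0$. Then $\hat My^*+\hat b=\delta\,\psi(s,a)$, which has zero mean given $(s,a)$. This is therefore a saddle point, and we may take $D=2B$. By stationarity of $\mu$, every $y=(\theta,\rho)$ satisfies
$$u^\top(My+b)=\mathbb E_\mu\big[r-\rho+(\varphi(s',\pi)-\varphi(s,a))^\top\theta\big]=\rho^\pi-\rho .$$
Thus $\mathrm{err}\le W\mathcal E_{\rm fix}\le W\mathcal E_{\rm ad}$.

For (a), apply Theorem 3.3 with $L=\sqrt5$ and $d=1$. To bound $\sigma$, note that $|q|\le B$. Jensen's inequality, stationarity and the Poisson equation give
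$$\mathbb E_\mu\operatorname{Var}\big(q(s',\pi)\mid s,a\big)\le\mathbb E_\mu q^2-\mathbb E_\mu(q-\bar r+\rho^\pi)^2\le2B .$$
Rewards have variance at most $1/4$, so $\mathbb E_\mu\delta^2\le\frac12+4B\le5B$. If $\nu\le C\mu$, then $\sigma^2\le5CB$.

For (b), the matrix $\hat M$ is determined by $(s,a)$, and $\delta=r-\bar r(s,a)$. The noise is therefore exogenous with $\sigma_4\le1$, and Theorem 3.2 applies.

For (c), we have $u=\mu/\sqrt\nu$, $\mathbb E[\psi\psi^\top]=I$ and $\mathbb E\|\psi\|^2=N$. Theorem 3.1 applies with $L_1^2=5N$, $L_2^2=5$ and $L_0^2=\sqrt N$. ∎

## C Auxiliary lemmas

**Lemma C.1** (Maurer and Pontil, 2009, Theorem 4). *Let $Z_1,\dots,Z_T$ be i.i.d. in $[-C,C]$, with $T\ge2$, sample mean $\bar Z$ and sample variance $\hat V\le\frac1{T-1}\sum_iZ_i^2$. With probability at least $1-p$,*
$$\mathbb EZ_1\le\bar Z+\sqrt{\frac{2\hat V\log(2/p)}T}+\frac{14C\log(2/p)}{3(T-1)}.$$

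**Lemma C.2** (from Laurent and Massart, 2000, Lemma 1). *We have $\mathbb P(\chi_k^2>4k)\le e^{-k/2}$ and $\mathbb P(\chi_k^2<k/2)\le e^{-k/16}$.*

**Lemma C.3** (see Lovász and Vempala, 2007, Section 5). *Linear images of log-concave laws are log-concave. A real log-concave random variable lies on each closed side of its mean with probability at least $1/e$. If its standard deviation is $s>0$, its density is at most $1/s$.*
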